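# A Short Proof of the Regret Bounds for Network-Assist Online Learning

Claude

*Autonomous unpublished manuscript*

Abstract—**Dai, Wang, Ye and Lui proposed two bandit algorithms, DNS-UCB and CNS-UCB, for networks that announce their state changes after a delay. We give a short, self-contained proof of both of their regret bounds. Standard analyses of the upper confidence bound (UCB) rule show that every arm's empirical mean is close to its true mean. However, this step is unnecessary: an arm's empirical mean, multiplied by its number of plays, is already the payoff collected from it. We therefore use one deterministic inequality at the last play of each arm, adapting an idea from regret balancing, and a one-sided Hoeffding bound for the best available arm. The same lemma covers discrete and continuous arm spaces. It also reduces the leading constant of the discrete bound by a factor of four, and removes the number of states from the discretization term of the continuous bound.**

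## I. Introduction

The best operating parameter of a network protocol depends on the state of the network. Dai et al. [1] model this as a multi-armed bandit with a set $\mathcal S$ of recurring states. Each of $M$ state changes is reported within $C$ slots by a "network-assist" signal. Over $T$ slots, with at most $|\mathcal A|_{\max}$ arms per state, they bound the regret by $O(\sqrt{|\mathcal S||\mathcal A|_{\max}T\log T}+CM)$. They also give an analogous bound for continuous arms.

Their proof imports the gap-dependent bound of [2] on the number of plays of each arm, then splits the arms at a tuned threshold. Textbooks give a shorter route through confidence intervals [3], [4]. However, both routes estimate the means of the suboptimal arms, and both need a further argument when samples are filed under the wrong state and later erased.

In contrast, we work with the payoffs actually collected, as Abbasi-Yadkori, Pacchiano and Phan [5] did for a different selection rule. Our contributions are as follows:

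1) We bound the regret of the UCB rule of [1] without gaps, bounds on play counts, or concentration for suboptimal arms.
2) We show that, outside at most $CM$ slots, both algorithms are exactly ordinary UCB runs. This justifies the delay term, which the proof in [1] adds directly.
3) We deduce both theorems of [1] with explicit constants. The only probabilistic result we quote is Hoeffding's inequality.

## II. System Model and Problem Formulation

We use the model of [1]. Slot $t\in\{1,\dots,T\}$ has a state $s_t\in\mathcal S$. State $s$ offers either a finite arm set $\mathcal A_s$ or an interval $\mathcal X_s=[m_s,n_s]\subseteq[0,1]$. All payoffs lie in $[0,1]$. Playing an arm $a$ offered by the current state $s$ gives a fresh independent sample from a fixed distribution with mean $\mu_s(a)$. In the continuous case there are constants $L,\delta>0$ and $0<\beta\le1$ such that

$$|\mu_s(a)-\mu_s(a')|\le L|a-a'|^\beta\qquad\text{whenever } |a-a'|\le\delta. \tag{1}$$

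This follows from the uniformly local Lipschitz condition of [1] by taking expectations.

New states begin at slots $g_1<\dots<g_M$. The $i$-th signal names the new state and its arms. It arrives at the start of slot $g_i+d_i$, where $0\le d_i\le C$. Delays are whole numbers of slots, so the maximum delay $C$ is an integer. The model assumes $C<g_{i+1}-g_i$, so signals arrive in order. The initial state is announced at the outset; if that announcement is also delayed, it counts as one of the changes.

States and delays are unknown to the agent but fixed in advance. This agrees with the analysis in [1], which treats the time spent in each state as a constant.

Let $\mu_s^\star$ be the largest mean offered by state $s$, and let $X_t$ be the payoff received in slot $t$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\left(\mu^\star_{s_t}-X_t\right). \tag{2}$$

## III. Algorithm Description

Both algorithms are due to [1].

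### A. Discrete Arm Space Algorithm (DNS-UCB)

The agent keeps one *record* of samples per state, and works with the record of the most recently announced state. Suppose that this record holds $j$ samples, of which $n_a$ come from arm $a$ and have total payoff $Y_a$. The agent plays an available arm maximizing the index

$$\mathrm{UCB}_a(j)=\frac{Y_a}{n_a}+\sqrt{\frac{2\ln j}{n_a}}, \tag{3}$$

which is $+\infty$ if $n_a=0$. Ties may be broken in any way. The new sample is then added to the record.

When a signal arrives at slot $t$, the agent first erases whatever samples it still holds from slots $t-C,\dots,t-1$. This is the sliding-window step [1, Eq. (6)], which we read as removing these samples from $j$, $n_a$ and $Y_a$.

### B. Continuous Arm Space Algorithm (CNS-UCB)

Time is divided into epochs $\{H,\dots,\min(2H-1,T)\}$, where $H=2,4,8,\ldots$ and $H\le T$. Slot 1 belongs to no epoch and is not recorded. In epoch $H$, the agent runs the procedure above on the grids

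$$\Big\{m_s+\tfrac{d}{D_H}(n_s-m_s): d=0,\dots,D_H\Big\},\qquad D_H=\Big\lceil (H/\ln H)^{\frac1{2\beta+1}}\Big\rceil. \tag{4}$$

The analysis in [1] treats each epoch as a fresh start, which gives one record per state and epoch. Its pseudocode contains no explicit reset, which gives one record per state. Our proof covers both conventions.

## IV. Theoretical Analysis

### A. Performance Guarantee of DNS-UCB

**Theorem 1.** *For $T\ge2$, the regret of DNS-UCB satisfies*

$$R(T)\le\big(\sqrt{2\ln T}+3\big)\sqrt{T\sum_{s\in\mathcal S}|\mathcal A_s|}+CM. \tag{5}$$

*In particular, $R(T)=O\big(\sqrt{|\mathcal S||\mathcal A|_{\max}T\log T}\big)+O(CM)$, where $|\mathcal A|_{\max}=\max_s|\mathcal A_s|$.*

**Remark 1.** *The last assertion is Theorem 1 of [1], whose proof has leading constant $4\sqrt2$ in place of $\sqrt2$. The reason for (5) is that the inequality $\mathrm{UCB}_a(j)\ge\mu_s^\star$, multiplied by $n_a$, reads*

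$$n_a\mu_s^\star-Y_a\le\sqrt{2n_a\ln j}.$$

*The left side is the entire regret incurred on arm $a$ so far. The proof is in Appendix A.*

### B. Performance Guarantee of CNS-UCB

**Theorem 2.** *Let $L_\delta=\lceil1/\delta\rceil^{1-\beta}L$. For $T\ge4$, the regret of CNS-UCB satisfies*

$$R(T)\le\big(12L_\delta+24|\mathcal S|^{\frac12}\big)\,T^{\frac{\beta+1}{2\beta+1}}(\ln T)^{\frac{\beta}{2\beta+1}}+CM+1. \tag{6}$$

*The algorithm stores at most $36(T/\ln T)^{1/(2\beta+1)}$ arms per state.*

**Remark 2.** *This implies Theorem 2 of [1], where the coefficient is of order $L|\mathcal S|^{\beta/(2\beta+1)}+|\mathcal S|^{1/2}$. That statement treats $\delta$ as a constant, and its memory bound $\tilde O(T^{1/(2\beta+1)})$ refers to the grid size. We display the dependence on $\delta$, which vanishes when $\beta=1$ or $\delta\ge1$. The proof is in Appendix B.*

### C. Comparison of Proofs

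Table I lists the steps that each approach uses for a single record. The middle column describes the shortest proofs we know of the $O(\sqrt{KT\log T})$ bound for $K$-armed UCB.

TABLE I: Steps used in each proof.

| Step | [1] with [2] | Textbooks [3], [4] | This paper |
|---|---|---|---|
| Lower tail bound for the best arm | yes | yes | yes |
| Cauchy–Schwarz or Jensen | yes | yes | yes |
| Tail bounds for all other arms | yes | yes | no |
| Comparing the true means of played arms with the optimum | yes | yes | no |
| Play-count bounds and a tuned gap threshold | yes | no | no |

The textbook proofs also use a confidence level set from a known horizon. Our proof applies directly to the index (3), whose confidence level changes with $j$.

## V. Related Work

The index (3) is UCB1, due to Auer, Cesa-Bianchi and Fischer [2]. The grids (4) and the doubling schedule come from Kleinberg [6], and we follow his split of the regret into discretization and learning errors. Examining the last play of an arm is standard: [3] does so to bound the arm's gap by its confidence width. The recent unified analysis in [7] simplifies gap-dependent bounds, but excludes instance-independent bounds such as (5). The factor $\sqrt{\log T}$ cannot be removed for UCB1 [8].

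The closest argument to ours is the proof of [5, Theorem 2.1] for regret balancing. It compares each base algorithm's realized payoff with an optimistic value at its last play, and needs a guarantee only for the best base algorithm. That principle is theirs. Their rule equalizes empirical regrets, and their stated bound has a factor $K$ for $K$ arms. We apply the principle to UCB itself, where each arm is charged its own $\sqrt{n_a}$ and the sum gives $\sqrt K$. We also charge each failure of optimism to at most one arm, and allow the arm sets to change.

Related observations appear in other settings. The authors of [9] run a UCB variant over base algorithms of which only one need be well specified. The authors of [10] show that UCB earns the payoff of the best honest arm, up to $o(T)$, when the other arms are strategic. Thus the fact that UCB needs only one well-behaved arm is not new.

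## VI. Conclusion

Both regret bounds for network-assist learning follow from two facts. The sliding window leaves ordinary UCB runs outside at most $CM$ slots. Within such a run, the index of an arm at its last play bounds the regret accumulated on that arm.

## Appendix

### A. Proof of Theorem 1

The two lemmas below serve both algorithms. Call slot $t$ *kept* if no signal is due in slots $t+1,\dots,t+C$, counting signals due after $T$. The set of kept slots is deterministic.

**Lemma 1.** *At most $CM$ slots are not kept. When the agent chooses an arm in a kept slot $t$, the announced state is $s_t$, and the unerased samples are exactly those recorded in earlier kept slots.*

*Proof.* Each signal disqualifies at most $C$ slots. If $t$ is kept, then every signal due by slot $t+C$ has arrived by slot $t$. This includes the signal of every change with $g_i\le t$, so the announced state is $s_t$. It also includes every signal that disqualifies a slot before $t$, so the samples of those slots have been erased. Samples of kept slots are never erased. □

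Hence the kept slots of a record form an ordinary run of rule (3) in a single state, with deterministic length and arm sets. As usual, we regard the successive payoffs of each arm in this run as an i.i.d. sequence drawn beforehand.

We use Hoeffding's inequality [11]: for $\varepsilon\ge0$, the average of $n$ i.i.d. variables in $[0,1]$ falls below its mean by more than $\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$. Put $\kappa=\sqrt{2\ln T}+3$.

**Lemma 2.** *Run rule (3) from an empty record for rounds $j=0,\dots,N-1$, where $1\le N\le T$. Suppose that the arm sets are deterministic and contain $K$ distinct arms in total. Let $\lambda_0\le\dots\le\lambda_{N-1}$ be constants such that round $j$ offers a fixed arm $b_j$ of mean at least $\lambda_j$. Then the payoffs $Z_j$ received satisfy*

$$\mathbb E\sum_{j=0}^{N-1}(\lambda_j-Z_j)\le\kappa\sqrt{KN}.$$

*Proof.* Let $F_j=\mathbb I\{\mathrm{UCB}_{b_j}(j)<\lambda_j\}$. Indices are nonnegative and $\lambda_j\le1$, so the arm played in round $j$ has index at least $\lambda_j-F_j$.

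Consider an arm whose last play is in round $j$, after $n\le j$ earlier plays with total payoff $Y$. Multiplying its index inequality by $n$ gives

$$n\lambda_j-Y\le\sqrt{2n\ln T}+jF_j, \tag{7}$$

which also holds trivially if $n=0$. Since the $\lambda_i$ are nondecreasing, the $n$ earlier plays contribute at most $n\lambda_j-Y$ to $\sum_i(\lambda_i-Z_i)$. The last play contributes at most 1.

Now sum over the arms played. There are at most $\min(K,N)\le\sqrt{KN}$ of them, their counts $n$ add up to at most $N$, and their last rounds are distinct. By Cauchy–Schwarz,

$$\sum_{j=0}^{N-1}(\lambda_j-Z_j)\le\sqrt{2KN\ln T}+\sqrt{KN}+\sum_{j=1}^{N-1}jF_j. \tag{8}$$

If $F_j=1$, then for some $1\le n\le j$ the average of the first $n$ payoffs of $b_j$ falls below its mean by more than $\sqrt{2\ln j/n}$. Hoeffding's inequality gives $\mathbb EF_j\le j\cdot j^{-4}$. The last sum in (8) therefore has expectation at most $\sum_{j\ge1}j^{-2}<2\le2\sqrt{KN}$. □

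*Proof of Theorem 1.* By Lemma 1, the slots that are not kept contribute at most $CM$ to (2). Let state $s$ have $N_s$ kept slots. If $N_s\ge1$, apply Lemma 2 to them with $\lambda_j=\mu_s^\star$. Since $\sum_sN_s\le T$, Cauchy–Schwarz gives

$$R(T)\le CM+\kappa\sum_s\sqrt{|\mathcal A_s|N_s}\le CM+\kappa\sqrt{T\sum_s|\mathcal A_s|}.\qquad\square$$

### B. Proof of Theorem 2

*Proof.* Write

$$x_h=\frac h{\ln h},\qquad\gamma=\frac1{2\beta+1},\qquad\alpha=\frac{\beta+1}{2\beta+1}=1-\beta\gamma=\frac{1+\gamma}2 .$$

We have $x_2=x_4>1$. For epochs $H\ge4$, we have $x_{2H}\ge\frac43x_H$ and $x_H\le x_T$. Thus $D_H$ is nondecreasing, and summing over epochs gives, for every $q\ge\frac13$,

$$\sum_Hx_H^q\le x_T^q\Big(1+\sum_{k\ge0}(3/4)^{k/3}\Big)\le12\,x_T^q. \tag{9}$$

A grid has at most $D_H+1\le3x_H^\gamma$ points. By (9), all grids of one state together have at most $36x_T^\gamma$ points. This is the memory bound.

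Cutting a segment of $\mathcal X_s$ into $\lceil1/\delta\rceil$ equal pieces and applying (1) to each shows that $|\mu_s(a)-\mu_s(a')|\le L_\delta|a-a'|^\beta$ for all $a,a'\in\mathcal X_s$. In epoch $H$, some grid point lies within $1/D_H$ of an optimal arm, so its mean is at least

$$\lambda=\mu_s^\star-L_\delta D_H^{-\beta}.$$

These values are nondecreasing along the kept slots of any record, so Lemma 2 applies to every record that has a kept slot.

Under either convention of Section III-B, the numbers of arms in the records add up to at most $36|\mathcal S|x_T^\gamma$, and their numbers of kept slots add up to at most $T$. Sum Lemma 2 over the records using Cauchy–Schwarz. Then add $L_\delta D_H^{-\beta}$ for each slot of epoch $H$, and add $CM+1$ for slot 1 and the slots not kept. This gives

$$R(T)\le CM+1+L_\delta\sum_HHD_H^{-\beta}+6\kappa\sqrt{|\mathcal S|\,x_T^\gamma\,T}. \tag{10}$$

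Since $HD_H^{-\beta}\le Hx_H^{-\beta\gamma}\le x_H^\alpha\ln T$, inequality (9) bounds the sum in (10) by $12x_T^\alpha\ln T$. Since $T=x_T\ln T$ and $\kappa\le4\sqrt{\ln T}$ for $T\ge4$, the last term is at most $24|\mathcal S|^{1/2}x_T^\alpha\ln T$. Finally, $x_T^\alpha\ln T=T^\alpha(\ln T)^{1-\alpha}$, which gives (6). □
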